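# Syndrome Deflation for Coded Parallel Iterative Linear Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coded linear solver of Yang, Grover and Kar, $k$ linear systems with a common iteration matrix are encoded into $n$ systems, on which $n$ workers iterate until a deadline. The known error exponent involves only the $k$-th fastest worker and the largest eigenvalue. We ask how much the unfinished results of the stragglers are really worth. Let $|\gamma_1|\ge|\gamma_2|\ge\cdots$ be the moduli of the eigenvalues, and let $n(t)$ workers complete iteration $t$. We show that the optimal error is of order
$$\prod_{t\ge1:\ n(t)\ge k}|\gamma_{n(t)-k+1}|.$$
Thus every redundant worker removes one eigenvalue for as many iterations as it completes. Any MDS code attains this error, with a decoder that knows neither the eigenvalues nor the iteration counts. For generic Hermitian systems, no encoder chosen independently of the matrix, combined with any decoder, improves on it by more than a constant factor.

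**Index Terms**—Coded computing, stragglers, stationary iterative methods, deflation, error exponent.

## I. Introduction

A parallel computation that must stop at a deadline finds its workers in different states of progress. Coded computing usually discards the slow ones as erasures [2]. Yang, Grover and Kar [1] observed that a slow worker running an iterative solver still returns an approximate solution, and they proposed to combine all results by weighted least squares. Their error exponent [1, Theorem IV.5] is
$$\mathsf E_0=\frac{2}{v_k}\log\frac1{|\gamma_1|},\tag{1}$$
where $v_1\le\dots\le v_n$ are the workers' times per iteration and $\gamma_1$ is the dominant eigenvalue of the iteration matrix $B$. This is also the exponent obtained by discarding the $n-k$ slowest workers. Do the stragglers only improve a constant?

They do much more. Take two problems and three workers, the third solving the sum of the two problems. Suppose the workers complete $l_1\ge l_2\ge l_3$ iterations and return $y_1,y_2,y_3$. The solutions cancel in the syndrome $y_3-y_1-y_2$, which leaves a vector of the form $B^{l_3}f$. The straggler has therefore run the power method, and the syndrome approximates the dominant eigenvector. The errors of the two fast workers point in nearly the same direction. Subtracting the right multiple of the syndrome reduces the error from $|\gamma_1|^{l_2}$ to $|\gamma_1|^{l_2-l_3}|\gamma_2|^{l_3}$.

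In general we obtain the exponent
$$\mathsf E^\star=\frac{2}{v_k}\log\frac1{|\gamma_1|}+\sum_{j=1}^{n-k}\frac{2}{v_{k+j}}\log\frac{|\gamma_j|}{|\gamma_{j+1}|},\tag{2}$$
which has one term for each straggler. The decoded solutions can converge faster than the fastest worker.

Later work on straggler-tolerant iterations [3]–[5] splits a single system among the workers and aims to match the straggler-free iteration. The ideas closest to ours come from numerical linear algebra. Taking an affine combination of iterates with minimal residual is the hybrid procedure of Brezinski and Redivo-Zaglia [6] (see also [7]), and for $k=1$ our decoder is a sketched version of it. Block and cooperative conjugate gradients [8], [9] gain from extra starting vectors, but exchange data at every iteration. Deflation [10] and vector extrapolation [11] remove dominant eigenvalues using several iterates of one sequence. When all iteration counts equal $l$, our rate $|\gamma_{n-k+1}|^l$ is the one familiar from subspace iteration [12]. That syndromes can span the error space of an interleaved code is the idea behind Metzner–Kapturowski decoding [13]. To our knowledge, the error law for unequal iteration counts and its converse are new.

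Our contributions are the following:

- We give a decoder that uses the syndromes as a deflation space, with one returned vector per worker as in [1].
- We bound its error at every deadline without spectral gap assumptions, and prove the exponent (2) without assuming that $B$ is diagonalizable.
- We show that, for $n<2k$, unbiased decoders with input-independent weights, including that of [1], cannot exceed (1).
- We prove a matching converse over encoders and arbitrary decoders, uniformly in the iteration counts.

## II. System Model and Problem Formulation

### A. Preliminaries on Parallel Linear Systems

We work in exact arithmetic over $\mathbb F=\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $2$ respectively. Complex Gaussians are circularly symmetric. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\sigma_j$ for the $j$-th largest singular value, and $^*$ for the conjugate transpose.

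The iteration is $x\mapsto Bx+r$ on $\mathbb F^N$. The matrix that multiplies $r$ in [1] is absorbed into the input. With $A=I-B$ and inputs $R=[r_1,\dots,r_k]$, the solutions are $X=A^{-1}R$.

There are $n=k+m$ workers, with $1\le m<N$. The eigenvalues of $B$, counted with multiplicity, satisfy $1>|\gamma_1|\ge\dots\ge|\gamma_N|$. We assume $\gamma_{m+1}\ne0$ and put $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$.

### B. Workers and Stragglers

Worker $i$ receives an input $s_i$ and a starting vector $y_i^{(0)}$. It completes $l_i\ge0$ iterations and returns
$$y_i=A^{-1}s_i+B^{l_i}e_i,\qquad e_i=y_i^{(0)}-A^{-1}s_i.\tag{3}$$
Let $Y=[y_1,\dots,y_n]$. The vector $\mathbf l$ of iteration counts is treated as fixed. For the analysis we label the workers so that $l_1\ge\dots\ge l_n$, and we set $l_{n+1}=0$.

**Definition 1.** With $n(t)=|\{i:l_i\ge t\}|$, the *contraction product* is
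$$\Pi(\mathbf l)=\prod_{t=1}^{l_k}|\gamma_{n(t)-k+1}|=\prod_{j=0}^{m}|\gamma_{j+1}|^{\,l_{k+j}-l_{k+j+1}}=|\gamma_1|^{l_k}\prod_{j=1}^m\Big|\frac{\gamma_{j+1}}{\gamma_j}\Big|^{l_{k+j}}.\tag{4}$$

The last form shows that $\Pi\le1$ and that $\Pi$ is nonincreasing in every count.

### C. Preliminaries on Codes

The generator matrix $G\in\mathbb F^{k\times n}$ satisfies $\|G\|_2\le1$ and is MDS, meaning that any $k$ columns are independent. The first $k$ rows of the unitary DFT matrix, used in [1], are an example. We write $G=[G_1,G_2]$, where $G_1$ belongs to the $k$ fastest workers. A decoding matrix $L\in\mathbb F^{n\times k}$ is *unbiased* if $GL=I_k$. Both erasure decoding and the decoder of [1] output $YL$ for an unbiased $L$.

## III. Coded Linear Solver with Syndrome Deflation

### A. The Algorithm

> **Algorithm 1** Coded Solver with Syndrome Deflation
>
> **Preprocessing (once per matrix):** Draw a standard Gaussian $W\in\mathbb F^{N\times(2m+1)}$. Store $W$ and the checksums $W^*A$.
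>
> **Encoding:** Set $[s_1,\dots,s_n]=RG$. Set $y_i^{(0)}=\tau\xi_i$, where $\tau>0$ and the $\xi_i$ are independent standard Gaussian vectors.
>
> **Parallel computing:** Every worker iterates until the deadline and returns $y_i$.
>
> **Decoding:** Output $\hat X=YL$, where $L$ minimizes $\|(W^*A)YL-W^*R\|$ subject to $GL=I_k$.

Two unbiased estimates differ by linear combinations of the syndromes $Yh$, $h\in\ker G$. The decoder thus chooses how much of each syndrome to subtract. Its choice is nearly as good as that of an oracle who knows $X$.

**Lemma III.1.** Let $\varepsilon_0=\min_{GL=I}\|YL-X\|$ and $\chi=\|A\|_2\|A^{-1}\|_2$. For any fixed $R$ and $Y$,
$$\mathbb E_W\|\hat X-X\|^2\le2\chi^2\varepsilon_0^2 .$$

*Proof.* This is the standard analysis of sketched least squares [14] with a Gaussian sketch. See Section VII-A. ∎

### B. Bounds on the Error before a Deadline

**Theorem III.1.** Suppose $B=P\Gamma P^{-1}$. Put $\kappa=\|P\|_2\|P^{-1}\|_2$ and $g=\|G_1^{-1}\|_2$. Fix $R$, $\mathbf l$, $\tau\ge\|X\|_2$ and $\delta\in(0,1)$, and let
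$$C_0=22\,\kappa g\,n^5\sqrt N\,\delta^{-3/2}.$$
With probability at least $1-\delta$, the following holds for every nonincreasing integer vector $\mathbf l'$ with $0\le l'_i\le l_i$:
$$\|\hat X-X\|\le\chi\,\tau\,C_0^{\,p+1}\,\Pi(\mathbf l'),\tag{5}$$
where $p$ is the number of distinct positive values among $l'_k,\dots,l'_n$.

*Proof overview.* Over a range of iterations that $j$ redundant workers all complete, their syndromes cancel the first $j$ eigencomponents of any vector. Each range costs one factor $C_0$. See Section VII-C. ∎

Taking $\mathbf l'=\mathbf l$ gives an error $O(\Pi(\mathbf l))$, uniformly in $\mathbf l$. Rounding the counts down to two levels gives, for every $j\le m$,
$$\|\hat X-X\|\le\chi\tau C_0^3\,|\gamma_1|^{l_k}\,|\gamma_{j+1}/\gamma_1|^{l_{k+j}}.$$
The prefactor here is polynomial, so the gain does not require a deadline that is large compared with $N$.

### C. The Error Exponent as $T_{\rm dl}\to\infty$

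We use the speed model of [1] and abbreviate the deadline $T_{\rm dl}$ to $T$.

**Assumption 1.** There are fixed $0<v_1\le\dots\le v_n$ such that $l_i=\lceil T/v_i\rceil$, and $T\to\infty$ through the integers.

By (4), we then have $\Pi(\mathbf l)^2=e^{-T\mathsf E^\star+O(1)}$.

**Theorem III.2.** (Every straggler contributes to the exponent) Let Assumption 1 hold. The matrix $B$ need not be diagonalizable. Consider either of the following settings.

- (a) Algorithm 1 is run with any fixed $R$ and $\tau>0$.
- (b) The decoder of Algorithm 1 is used with the unchanged encoder of [1]. That is, the solutions are i.i.d. with mean $\mu_E$, and the starting vectors are the columns of $[\mu_E,\dots,\mu_E]G$. Here we assume that the solutions are Gaussian over $\mathbb F$ with covariance $C_E\succ0$, that $m\le k$, and that $v_k<v_{k+1}$.

Then, almost surely,
$$\liminf_{T\to\infty}-\frac1T\log\|\hat X-X\|^2\ge\mathsf E^\star.\tag{6}$$
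Moreover,
$$\liminf_{T\to\infty}-\frac1T\log\mathbb E\|\hat X-X\|^2\ge\mathsf E_0+\frac\beta2(\mathsf E^\star-\mathsf E_0).\tag{7}$$

*Proof overview.* The distance from an error vector to the span of the syndromes is a ratio of two volumes, whose leading terms have ratio $\Pi(\mathbf l)$. See Section VII-D. ∎

With complex workers, which the DFT code requires anyway, the mean-squared error has the full exponent $\mathsf E^\star$. With real workers we prove the full gain almost surely, and half of it in mean square.

## IV. Comparison with Other Schemes

### A. Comparison with Input-Independent Weights

The weights in Algorithm 1 depend on the returned vectors. In the regime $n<2k$ studied in [1], this dependence is essential.

**Theorem IV.1.** Let $m<k$. Use the encoder of [1], with i.i.d. solutions of covariance $C_E\succ0$. There is $c=c(G,C_E)>0$ such that every unbiased $L$ that does not depend on the inputs satisfies
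$$\mathbb E\|YL-X\|^2\ge c\,|\gamma_1|^{2l_k}.$$
The matrix $L$ may depend on $B$, $C_E$ and $\mathbf l$.

*Proof.* We have $[e_1,\dots,e_n]=E_0G$, where $E_0$ has i.i.d. centered columns of covariance $C_E$. Take a unit vector $u$ with $u^*B=\gamma_1u^*$, and put $D=\operatorname{diag}(\gamma_1^{l_i})$. Then $u^*(YL-X)=u^*E_0GDL$. Hence the mean-squared error is at least $\lambda_{\min}(C_E)\|GDL\|^2$.

Choose a unit $a\in\mathbb F^k$ such that the first $k-1$ entries of $La$ vanish. Since $GLa=a$, we have $\|La\|\ge1$, so $\|DLa\|\ge|\gamma_1|^{l_k}$. The vector $DLa$ has at most $m+1\le k$ nonzero entries. The MDS property therefore gives $\|GDLa\|\ge c'(G)\|DLa\|$ with $c'(G)>0$. ∎

Thus (1) is the exact exponent of the decoder of [1]. By (7), Algorithm 1 has a strictly larger one whenever $|\gamma_{m+1}|<|\gamma_1|$.

### B. Comparison with All Encoders and Decoders

A controller that knows $B$ and has unlimited computing power does not need the workers. A converse must therefore leave $B$ uncertain.

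**Assumption 2.** $B=U\Gamma U^*$, where $U$ is Haar distributed on the orthogonal group ($\mathbb F=\mathbb R$) or the unitary group ($\mathbb F=\mathbb C$). The eigenvalues are real, independent of $U$, and have a joint density.

The density may be concentrated arbitrarily close to any given real spectrum.

**Definition 2.** A *scheme with $w$ checksums* chooses arbitrary vectors $s_i,y_i^{(0)}\in\mathbb F^N$ and a matrix $W\in\mathbb F^{N\times w}$. These choices may be random and may depend on $R$ and $\mathbf l$, but they are independent of $B$. The output $\hat X$ is any measurable function of the choices and of $R$, $\mathbf l$, $Y$, $W^*A$ and $\Gamma$.

So the encoder may be nonlinear and may know the stragglers in advance, and the decoder is told all the eigenvalues.

**Theorem IV.2.** (Syndrome deflation is optimal) Let Assumption 2 hold. Put $d=k+2n+w$ and suppose $N\ge4d+n$. For every $\delta>0$ there is $c>0$, depending only on $\delta,k,n,w$ and the law of $B$, with the following property. For every $R$, every $\mathbf l$, and every scheme with $w$ checksums,
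$$\Pr\Big(\|\hat X-X\|\ge c\,\sigma_k(R)\,\Pi(\mathbf l)\Big)\ge1-\delta .$$

*Proof overview.* By rotational symmetry, no decoder can estimate the part of $X$ outside the span of what it has seen. Inside that span, some combination of the $k$ problems must be decoded without the $k-1$ fastest workers. Its error is bounded below through the least singular value of the remaining error vectors, which is of order $\Pi(\mathbf l)$. A compactness argument handles ties and degenerate codes. See Section VII-E. ∎

For linearly independent inputs, Theorems III.1 and IV.2 determine the optimal error, in probability, up to a factor independent of $\mathbf l$. In particular, under Assumption 1, every family of schemes satisfies
$$\Pr\big(\|\hat X-X\|^2\le e^{-T(\mathsf E^\star+\epsilon)}\big)\to0\quad\text{for all }\epsilon>0.$$
Since $\Pi$ is monotone, stopping some workers early does not help.

### C. An Example

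The damped Jacobi method for the one-dimensional Poisson equation has $\gamma_j=\cos^2\frac{j\pi}{2N+2}$. Since $-x^{-2}\log\cos x$ is increasing, $\log(1/\gamma_j)\ge j^2\log(1/\gamma_1)$.

Take $(n,k)=(120,100)$, as in the experiments of [1]. If all speeds are equal, then $\mathsf E^\star\ge441\,\mathsf E_0$. If twenty workers are ten times slower than the rest, then still $\mathsf E^\star\ge45\,\mathsf E_0$. On the other hand, a matrix with $|\gamma_1|=|\gamma_{21}|$ gives no gain.

## V. Computational Complexity

Preprocessing takes $2m+1$ products with $B^*$. It replaces the estimation of the weight matrix in [1]. Afterwards the controller never applies $B$.

Encoding and forming $YL$ cost $O(nkN)$. Forming $(W^*A)Y$ and $W^*R$ costs $O(mnN)$, and the constrained least-squares problem costs $O(n^3)$. For $m\le k$ and $n\le N$ the total is $O(nkN)$, as in [1]. The workers' computation and communication are unchanged.

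## VI. Conclusions

The errors of coded iterative workers concentrate in a common low-dimensional subspace, which the syndromes reveal. As a result, iteration $t$ contracts the decoded error by $|\gamma_{n(t)-k+1}|$, and this is optimal. The same redundancy serves for both erasure correction and acceleration, with no need to divide it in advance.

Our converse concerns Hermitian systems and encoders that do not depend on $B$, and its constant is not explicit. We have not determined the exact mean-square exponent for real workers, or the effect of rounding errors.

## VII. Appendices

### A. Proof of Lemma III.1

Let $O$ be an orthonormal basis of $AY(\ker G)$, with $r\le m$ columns. As $L$ ranges over unbiased matrices, the residual $AYL-R$ ranges over $F+OC$, where $C$ is arbitrary and $F$ is the residual of least norm. We have $O^*F=0$ and $\|F\|\le\|A\|_2\varepsilon_0$.

The decoder selects $C=-(W^*O)^\dagger W^*F$. Since $O^*F=0$, the Gaussian matrices $W^*O$ and $W^*F$ are independent. Therefore
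$$\mathbb E\|C\|^2=\|F\|^2\,\mathbb E\|(W^*O)^\dagger\|^2.$$
For a standard Gaussian $w\times r$ matrix with $w\ge r+2$, the expected squared norm of the pseudoinverse is $r/(w-r-1)$ over $\mathbb R$ and $r/(w-r)$ over $\mathbb C$ [12], [15]. For $w=2m+1$ both are at most $1$. Hence $\mathbb E\|F+OC\|^2\le2\|F\|^2$. The lemma follows from $\hat X-X=A^{-1}(F+OC)$. ∎

### B. Preliminaries for the Error Bounds

*1) The syndromes.* Put $h_i=l_{k+i}$ for $0\le i\le m$, and $Q=G_1^{-1}G_2$. The columns of $\binom{-Q}{I_m}$ span $\ker G$. By (3), the corresponding syndromes are
$$z_i=B^{h_i}f_i,\qquad f_i=e_{k+i}-\sum_{j\le k}Q_{ji}B^{l_j-h_i}e_j\qquad(1\le i\le m).\tag{8}$$
Erasure decoding has error $B^{h_0}F_0$, where $F_0=[B^{l_j-h_0}e_j]_{j\le k}\,G_1^{-1}$. Consequently
$$\varepsilon_0^2=\sum_{f_0\text{ column of }F_0}\operatorname{dist}\big(B^{h_0}f_0,\operatorname{span}(z_1,\dots,z_m)\big)^2.\tag{9}$$
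For real vectors, these distances do not change if the span is taken over $\mathbb C$.

*2) A small-ball bound.* Let $\xi$ be standard Gaussian in $\mathbb F^N$, let $0\ne u\in\mathbb C^N$, and let $c\in\mathbb C$. Then
$$\Pr\big(|u^\top\xi+c|\le\epsilon\|u\|\big)\le\min\{1,(2\epsilon)^\beta\}\le2\epsilon.\tag{10}$$
Over $\mathbb C$ this follows by bounding the Gaussian density. Over $\mathbb R$, do the same with whichever of $\operatorname{Re}u$ and $\operatorname{Im}u$ has norm at least $\|u\|/\sqrt2$.

*3) Pivots.* Given $\zeta_1,\dots,\zeta_m\in\mathbb C^N$, let $Z=[\Gamma^{h_1}\zeta_1,\dots,\Gamma^{h_m}\zeta_m]$. Let $Z_j$ be its leading $j\times j$ block, with $\det Z_0=1$. If $\det Z_{j-1}\ne0$, expansion along the last column gives
$$\det Z_j=\gamma_j^{h_j}\,(u^\top\zeta_j)\det Z_{j-1},\tag{11}$$
where $u$ depends only on $\zeta_1,\dots,\zeta_{j-1}$ and has $j$-th entry $1$.

*4) Rearrangement.* Let $b_1\ge\dots\ge b_r\ge b_{r+1}=0$, and let $\pi:[r]\to[N]$ be injective. Then
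$$\prod_{a=1}^r|\gamma_{\pi(a)}|^{b_a}=\prod_{a=1}^r|\gamma_{\pi(1)}\cdots\gamma_{\pi(a)}|^{\,b_a-b_{a+1}}\le\prod_{a=1}^r|\gamma_a|^{b_a}.\tag{12}$$

### C. Proof of Theorem III.1

By scaling, assume $\tau=1$ and $\|P\|_2=1$. Put $\zeta_i=P^{-1}f_i$, so that the syndromes are the columns of $PZ$. Given $\xi_1,\dots,\xi_k$, the $\zeta_i$ are independent, and $\zeta_i$ equals $P^{-1}\xi_{k+i}$ plus a constant. Since $\|P^{-\top}u\|\ge\|u\|$, the bound (10) holds conditionally for each $\zeta_i$. By (11), all $Z_j$ are almost surely invertible.

*1) Three likely events.* First, $\mathbb E\|e_i\|^2\le N+1\le 2N$. So with probability at least $1-\delta/3$ we have $\sum_i\|e_i\|^2\le6nN/\delta$. The columns of $Q$ have norm at most $g$, and $g\ge1$. On this event, (8) and the Cauchy–Schwarz inequality give
$$\|\zeta_i\|\le\kappa g\sqrt{12nN/\delta},\qquad\|P^{-1}F_0\|\le\kappa g\sqrt{6nN/\delta}.\tag{13}$$

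Second, we bound the entries of $Z_j^{-1}$ by conditioning on all columns but one, as in smoothed analysis [16]. Fix $i,a\le j$ and condition on all $\xi$'s except $\xi_{k+i}$. If the $(a,i)$ cofactor of $Z_j$ is zero, then $(Z_j^{-1})_{ia}=0$. Otherwise Cramer's rule gives $1/(Z_j^{-1})_{ia}=u^\top\zeta_i$ for a fixed $u$ with $u_a=\gamma_a^{h_i}$. Apply (10) and a union bound over at most $m^3$ triples. With probability at least $1-\delta/3$,
$$|(Z_j^{-1})_{ia}|\le\mu\,|\gamma_a|^{-h_i}\quad\text{for all }i,a\le j\le m,\qquad\mu=6m^3/\delta.\tag{14}$$

Third, by Lemma III.1 and Markov's inequality, $\|\hat X-X\|\le\chi\sqrt{6/\delta}\,\varepsilon_0$ with probability at least $1-\delta/3$. From now on we assume all three events.

*2) One range of iterations.* Let $0\le j\le m$ and $h_j\ge b\ge b'\ge0$. We claim that for each $x\in\mathbb C^N$ there is $x'$ with
$$\Gamma^bx-\Gamma^{b'}x'\in\operatorname{range}Z,\qquad\|x'\|\le C_0|\gamma_{j+1}|^{b-b'}\|x\|.\tag{15}$$
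Define
$$c=Z_j^{-1}(\gamma_a^bx_a)_{a\le j},\qquad x'=\Gamma^{b-b'}x-\sum_{i\le j}c_i\Gamma^{h_i-b'}\zeta_i ,$$
where the sum is empty if $j=0$. The first part of (15) is immediate. By the choice of $c$, the first $j$ coordinates of $\Gamma^{b'}x'$ vanish, and hence so do those of $x'$.

For $i\le j$ we have $b-h_i\le0$. Thus (14) gives
$$|c_i|\le\mu\sum_{a\le j}|\gamma_a|^{b-h_i}|x_a|\le\mu\sqrt m\,|\gamma_{j+1}|^{b-h_i}\|x\|.$$
On the coordinates beyond $j$, the matrix $\Gamma$ has norm $|\gamma_{j+1}|$. Therefore
$$\|x'\|\le|\gamma_{j+1}|^{b-b'}\big(1+\mu m^{3/2}\max_i\|\zeta_i\|\big)\|x\|.$$
By (13), the bracket is at most $C_0$. This proves (15).

*3) Chaining the ranges.* Let $b_1>\dots>b_p$ be the positive values among $l'_k,\dots,l'_n$, and let $b_{p+1}=0$. Let $j_q$ be the largest $j$ with $l'_{k+j}=b_q$. Then $h_{j_q}\ge b_q$ and
$$\Pi(\mathbf l')=\prod_{q=1}^p|\gamma_{j_q+1}|^{b_q-b_{q+1}}.$$
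For a column $f_0$ of $F_0$, start from $x=\Gamma^{h_0-b_1}P^{-1}f_0$. Apply (15) successively with $(j,b,b')=(j_q,b_q,b_{q+1})$ for $q=1,\dots,p$. This gives
$$\operatorname{dist}(\Gamma^{h_0}P^{-1}f_0,\operatorname{range}Z)\le C_0^p\,\Pi(\mathbf l')\,\|P^{-1}f_0\|.$$
By (9), $\varepsilon_0\le C_0^p\,\Pi(\mathbf l')\|P^{-1}F_0\|$. Finally, $\sqrt{6/\delta}\,\|P^{-1}F_0\|\le C_0$ by (13), and (5) follows. ∎

### D. Proof of Theorem III.2

*1) The syndromes are nondegenerate.* We claim that, for large $T$, the matrix $[f_1,\dots,f_m]$ has the law of $\theta\Xi+M$. Here $\Xi$ is standard Gaussian, $M$ is independent of $\Xi$, and $\theta>0$ does not depend on $T$.

In setting (a) this follows from (8), with $\theta=\tau$. In setting (b), $[e_1,\dots,e_n]=E_0G$ for a nondegenerate Gaussian matrix $E_0$. Since $v_k<v_{k+1}$, all the matrices $B^{l_j-h_i}$ in (8) tend to zero. The covariance of the Gaussian matrix $[f_1,\dots,f_m]$ therefore tends to that of $E_0G_2$. This limit is positive definite because the $m\le k$ columns of $G_2$ are independent. The claim follows.

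In both settings all moments of $\|f_i\|$ and $\|F_0\|$ are bounded in $T$, since $\sup_l\|B^l\|_2<\infty$.

*2) Jordan blocks.* Write $B=PJP^{-1}$ in Jordan form, with diagonal $\Gamma$ and $\|P\|_2=1$. For $l\ge N$ we have $J^l=\Gamma^lV_l$, where $V_l$ is block diagonal. Its block is $(I+\gamma^{-1}\mathcal N)^l$ for a Jordan block $\gamma I+\mathcal N$ with $\gamma\neq0$, and $I$ if $\gamma=0$. Hence $\|V_l^{\pm1}\|_2=O(l^N)$.

Fix a column $f_0$ of $F_0$ and put $\zeta_i=V_{h_i}P^{-1}f_i$ for $0\le i\le m$. Then $B^{h_i}f_i=P\Gamma^{h_i}\zeta_i$.

*3) The denominator.* Let $\Delta=|\det Z_m|/\prod_{i=1}^m|\gamma_i|^{h_i}$. By (11), $\Delta$ is a product of $m$ factors $|u^\top\zeta_j|$ with $\|u\|\ge1$. Condition on $M$ and the first $j-1$ columns of $\Xi$. By (10), the $j$-th factor is then at most $\epsilon$ with probability at most $(\epsilon T^{O(1)})^\beta$. Taking conditional expectations successively gives
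$$\mathbb E\,\Delta^{-\alpha}\le T^{O(1)}\qquad\text{for each }0<\alpha<\beta.\tag{16}$$

*4) The numerator.* Expanding in coordinates and using (12), we get
$$\|\Gamma^{h_0}\zeta_0\wedge\dots\wedge\Gamma^{h_m}\zeta_m\|\le\prod_{i=0}^m|\gamma_{i+1}|^{h_i}\|\zeta_i\|_1 .$$
The distance from $\Gamma^{h_0}\zeta_0$ to $\operatorname{range}Z$ is this volume divided by the volume spanned by the columns of $Z$. The latter is at least $|\det Z_m|$. The same distance is also at most $|\gamma_1|^{h_0}\|\zeta_0\|$. By (4) and (9),
$$\varepsilon_0\le\Theta\min\{\Pi(\mathbf l)/\Delta,\ |\gamma_1|^{l_k}\},\tag{17}$$
for a random variable $\Theta$ each of whose moments is at most $T^{O(1)}$.

*5) Conclusion.* Fix $0<\alpha<\beta$. By (16) and Hölder's inequality, $\mathbb E[\Theta^a\Delta^{-\alpha}]\le T^{O(1)}$ for every $a>0$. Lemma III.1, Jensen's inequality and (17) give
$$\mathbb E\|\hat X-X\|^\alpha\le T^{O(1)}\Pi(\mathbf l)^\alpha.$$
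Markov's inequality and the Borel–Cantelli lemma now yield (6).

From (17) we also have $\varepsilon_0^2\le\Theta^2\Delta^{-\alpha}\Pi(\mathbf l)^\alpha|\gamma_1|^{(2-\alpha)l_k}$. By Lemma III.1, the mean-square exponent is at least $\frac\alpha2\mathsf E^\star+(1-\frac\alpha2)\mathsf E_0$. Letting $\alpha\uparrow\beta$ gives (7). ∎

### E. Proof of Theorem IV.2

By conditioning on its randomness, we may take the scheme to be deterministic. The columns of $R$ and $W$, the $s_i$ and the $y_i^{(0)}$ are $d$ vectors in all. By Haar invariance, we may assume that they lie in the span $\mathcal V$ of the first $d$ coordinate vectors. Put
$$\mathcal S=\mathcal V+B\mathcal V+\operatorname{range}Y,$$
and let $\rho$ be the largest distance from a column of $X$ to $\mathcal S$.

*1) No decoder does much better than $\rho$.* We use a rotation argument of the kind common in oracle complexity [17] to show that
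$$\Pr(\|\hat X-X\|<\epsilon\rho)\le\epsilon\qquad(0<\epsilon<1).\tag{18}$$
Let $\mathcal G$ be the group of orthogonal, respectively unitary, matrices that fix $\mathcal V$ pointwise. It suffices to prove (18) for fixed $\Gamma$ and $U=\Omega U_0$, with $U_0$ fixed and $\Omega$ Haar distributed on $\mathcal G$. Replacing $U_0$ by $\Omega U_0$ multiplies $X$, $Y$ and $BW$ by $\Omega$, and leaves $\rho$ unchanged.

For $U_0$, let $x$ be a column of $X$ at distance $\rho$ from $\mathcal S$. We may assume $\rho>0$. Since $\dim\mathcal S\le N-2$, some plane in $\mathcal S^\perp$ contains the component of $x$ orthogonal to $\mathcal S$. Let $H_\vartheta\in\mathcal G$ rotate this plane by the angle $\vartheta$ and fix its orthogonal complement. Each $\Omega H_\vartheta$ is Haar distributed on $\mathcal G$.

For fixed $\Omega$, the decoder's data under $\Omega H_\vartheta U_0$ do not depend on $\vartheta$, because $W^*A=W^*-(BW)^*$ and $H_\vartheta$ fixes $Y$ and $BW$. Meanwhile the solution $\Omega H_\vartheta x$ traverses a circle of radius $\rho$. A ball of radius $\epsilon\rho$ contains at most a fraction $\epsilon$ of this circle. Averaging over $\vartheta$ proves (18).

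It remains to find $c'>0$ such that $\Pr(\rho<c'\sigma_k(R)\Pi(\mathbf l))\le\delta/2$ for all $R$, $\mathbf l$ and schemes. Suppose there is none. Rescaling $R$ alone does not change $\mathcal S$. So there is a sequence of instances, indexed by $\nu$, with
$$\sigma_k(R)=1,\qquad\Pr\big(\rho<\Pi(\mathbf l)/\nu\big)>\delta/2 .$$
We use the same random $B$ for all $\nu$. We will find a subsequence along which $\liminf\rho/\Pi(\mathbf l)>0$ almost surely. By dominated convergence, this is a contradiction.

*2) Workers as polynomials.* For a polynomial $\phi(\lambda)=\sum_a\lambda^a\phi^{(a)}$ with coefficients in $\mathcal V$, write $\phi(B)=\sum_aB^a\phi^{(a)}\in\mathbb F^N$. We give such polynomials the Euclidean inner product of their coefficients. By (3),
$$Ay_i=q_i(1)-q_i(B),\qquad q_i(\lambda)=\lambda^{l_i}\big(s_i-(1-\lambda)y_i^{(0)}\big).$$

Pass to a subsequence along which each gap $l_i-l_{i+1}$, $1\le i\le n$, is constant or tends to infinity. Let $n'$ be the last index with a diverging gap, or $0$ if there is none. The diverging gaps cut $[n']$ into blocks. For $i\le n'$, let $\bar l_i$ be the smallest count in the block of $i$. For $i>n'$, let $\bar l_i=0$. Then $q_i=\lambda^{\bar l_i}\phi_i$, and the degrees of the $\phi_i$ are bounded along the subsequence.

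Within each block, replace the $\phi_i$ by an orthonormal family of the same size and degree bound whose span contains them. The map $\phi\mapsto\phi(1)-B^{\bar l_i}\phi(B)$ is linear, so this can only enlarge the span of the block's vectors $Ay_i$.

The space $A\mathcal V+AB\mathcal V+\operatorname{span}\{Ay_i:i>n'\}$ is spanned by the values at $B$ of at most $2d+n-n'$ polynomials. These have bounded degree and vanish at $\lambda=1$. Let $\psi_1,\dots,\psi_f$ be an orthonormal basis of the span of these polynomials.

Put $S=[\phi_i(1)]_{i\le n'}$ and $\mathcal E=[B^{\bar l_i}\phi_i(B)]_{i\le n'}$. Then $\|S\|_2$ is bounded, and
$$A\mathcal S\subseteq\mathcal T:=\operatorname{range}(S-\mathcal E)+\operatorname{span}\{\psi_j(B)\}.\tag{19}$$
All these polynomials are deterministic. Passing to a further subsequence, we may assume that $f$ is constant, $\phi_i\to\phi_i^\infty$ for $i\le n'$, and $\psi_j\to\psi_j^\infty$. Orthonormality is preserved in the limit.

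*3) Generic independence.* Let $u_j$ be the columns of $U$. Let $\varphi_1,\dots,\varphi_r$ be fixed linearly independent polynomials, and let $J\subset[N]$ have size $r\le N-d$. We claim that
$$\det\big[u_j^*\varphi_i(B)\big]_{j\in J,\ i\le r}\ne0\quad\text{almost surely}.\tag{20}$$

Indeed, $u_j^*\varphi_i(B)=\omega_j\varphi_i(\gamma_j)$, where the row vector $\omega_j$ consists of the first $d$ entries of $u_j^*$. The functions $(\gamma,\omega)\mapsto\omega\varphi_i(\gamma)$ are linearly independent. Hence the determinant is a nonzero polynomial in $(\gamma_j,\omega_j)_{j\in J}$.

The matrix with rows $\omega_1,\dots,\omega_N$ is uniform on the connected Stiefel manifold of $d$-frames. Since $N-r\ge d$, its rows in $J$ can form any matrix of spectral norm less than one. So the determinant is a real-analytic function on the product of $(-1,1)^N$ and this manifold, and it is not identically zero. Its zero set is null, which proves (20).

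Apply (20) to the $\psi_j^\infty$ together with $d$ constant polynomials forming a basis of $\mathcal V$. These are independent because $\psi_j^\infty(1)=0$. Take $J=\{n'+1,\dots,n'+d+f\}$, which is allowed since $n'+d+f\le3d+n\le N-d$. Almost surely, the vectors $\psi_j^\infty(B)$ are independent and
$$\mathcal V,\quad\operatorname{span}\{\psi_j^\infty(B)\},\quad\operatorname{span}(u_1,\dots,u_{n'})\quad\text{form a direct sum.}\tag{21}$$

Now fix a realization of $B$ whose eigenvalues have distinct nonzero moduli, and for which the finitely many instances of (20) used above and below hold. Constants may depend on this realization, but not on $\nu$.

*4) The error vectors.* For $I=\{i_1<\dots<i_r\}\subseteq[n']$, put $D_I=\prod_a\gamma_a^{\bar l_{i_a}}$. Expand the wedge product of the columns $\mathcal E_i$, $i\in I$, in the eigenbasis. Its terms are indexed by injections $\pi:[r]\to[N]$.

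By the identity in (12), a term is $o(|D_I|)$ unless $\pi([a])=[a]$ whenever $i_a$ is the last element of $I$ in its block. The remaining $\pi$ only permute positions within blocks. Summing them gives
$$\mathcal E_{i_1}\wedge\dots\wedge\mathcal E_{i_r}=D_I\big(\alpha_I\,u_1\wedge\dots\wedge u_r+o(1)\big).\tag{22}$$
Here $\alpha_I$ is a product of determinants of the form (20) in the $\phi_i^\infty$, one for each block that meets $I$. Thus $\alpha_I\ne0$.

Taking $I=[n']$ shows that $\operatorname{range}\mathcal E$ converges to $\operatorname{span}(u_1,\dots,u_{n'})$.

Next suppose $n'\ge k$, and let $I_0=\{k,\dots,n'\}$. Write $\operatorname{vol}(I)$ for the norm of (22), with $\operatorname{vol}(\emptyset)=D_\emptyset=1$. The product of all singular values of $\mathcal E_{I_0}$ is $\operatorname{vol}(I_0)$. The product of all but the least is at most $\big(\sum_{i\in I_0}\operatorname{vol}(I_0\setminus i)^2\big)^{1/2}$. Among the numbers $|D_{I_0\setminus i}|$, the largest has $i=k$. Hence, for some $c_1>0$ and all large $\nu$,
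$$\sigma_{\min}(\mathcal E_{I_0})\ge c_1\frac{|D_{I_0}|}{|D_{I_0\setminus k}|}=c_1\Pi(\bar{\mathbf l})\ge c_1\Pi(\mathbf l).\tag{23}$$

*5) The distance to the span.* Let $F$ be the component of $R$ orthogonal to $\mathcal T$. By the definition of $\mathcal T$,
$$F=(R-SC)+\mathcal EC-\Psi$$
for some $n'\times k$ matrix $C$ and some matrix $\Psi$ with columns in $\operatorname{span}\{\psi_j(B)\}$. The three terms have their columns in three subspaces that converge to those in (21). So there is $\eta>0$ such that, for all large $\nu$ and all $a\in\mathbb F^k$,
$$\|Fa\|\ge\eta\max\{\|(R-SC)a\|,\ \|\mathcal ECa\|\}.$$

Choose a unit vector $a$ such that the first $\min(k-1,n')$ entries of $Ca$ vanish. Note that $\|Ra\|\ge1$. There are two cases.

- If $\|SCa\|\le\frac12$, then $\|Fa\|\ge\eta/2\ge\eta\,\Pi(\mathbf l)/2$.
- Otherwise $\|Ca\|>1/(2\|S\|_2)$. Then $n'\ge k$ and $Ca$ is supported on $I_0$. By (23), $\|Fa\|\ge\eta c_1\Pi(\mathbf l)/(2\|S\|_2)$.

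On the other hand, (19) and $\|A\|_2\le2$ give
$$\|Fa\|\le\operatorname{dist}(AXa,A\mathcal S)\le2\operatorname{dist}(Xa,\mathcal S)\le2\sqrt k\,\rho .$$
Thus $\liminf\rho/\Pi(\mathbf l)>0$ almost surely, which is the required contradiction. So $c'$ exists, and (18) proves the theorem with $c=c'\delta/2$. ∎
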